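\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A\arabic{lema}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Haus}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf On optimal stable coordinates for the visual distance between functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\E$ be the space of non-negative upper semicontinuous functions on $[0,1]^d$, with the Hausdorff distance $\Haus$ between hypographs. For $d=1$, Cholaquidis, Cuevas and Fraiman proved that $\E$ is complete and separable, that its closed bounded sets are compact, and that the maximum is a continuous functional. We prove a sharp structure theorem, for every $d$, which contains these statements. The space $\E$ is bi-Lipschitz equivalent to a Lipschitz retract of $c_0$, with the maximum as first coordinate. The best possible decay of the $k$-th coordinate on a ball has order $k^{-1/(d+1)}$ when the distortion lies strictly between $1$ and $3$, and order $(\log k/k)^{1/d}$ when the distortion exceeds $3$. We also show that encoding the unit ball with accuracy $\eps$ and stability constant $\gamma\geq32$ takes a number of real parameters of exact order $\eps^{-d}(1+\log(1/\eps)/\log\gamma)$, uniformly in $\eps$ and $\gamma$. A Lipschitz mean for random functions, estimable at rate $n^{-1/2}$, is obtained as a by-product.
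\end{abstract}

\noindent\textit{Key words}: Functional data analysis, Hausdorff metric, bi-Lipschitz embedding, Lipschitz retract, dimension reduction.

\section{Introduction: the choice of coordinates for functional data}

Many procedures for functional data begin by replacing each curve with a sequence of numbers. In $L^2[0,1]$ an orthonormal basis does this very well. Distances can be read from the coefficients, perturbed coefficients still define a nearby function, and on a compact set all but finitely many coefficients are uniformly small.

The $L^2$ distance, however, hardly notices a narrow peak. For data such as mass spectra, \citet{ccf} advocated a ``visual'' distance $\Haus$, the Hausdorff distance between the regions under the graphs. Their main result (Theorem 1 in their paper) concerns the space $\E$ of non-negative upper semicontinuous (USC) functions on $[0,1]$. It states that (a) $(\E,\Haus)$ is complete and separable, and its closed bounded sets are compact; and (b) $\Haus(f_n,f)\to0$ implies $\max f_n\to\max f$.

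We show here that, although $\E$ is not a vector space, it has coordinates with the three properties listed above. We also find their optimal rate of decay. The theorem just quoted follows at once, for functions of any number of variables.

\subsection{The problem and its practical motivation}

Consider functions from $[0,1]$ to $[0,1]$, to be described with accuracy $\eps$. One may record their maxima over about $1/\eps$ bins. This description is short, but it is discontinuous for $\Haus$, since an arbitrarily small shift can move a peak into the next bin. One may instead record the distances from the hypograph to the nodes of a planar grid. These numbers are $1$-Lipschitz, but there are about $1/\eps^2$ of them.

It turns out that stability costs exactly one logarithm: the right number of Lipschitz parameters has order $\eps^{-1}\log(1/\eps)$. There is also a threshold. If the supremum distance between the coordinates must reproduce $\Haus$ within a factor smaller than $3$, the order given by the planar grid cannot be improved. Any factor larger than $3$ allows the full saving.

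The paper is arranged as follows. Section \ref{coord} contains the construction of the coordinates, a comparison with earlier work and the main theorem. Section \ref{appl} deals with dimension reduction and averaging. Section \ref{concl} lists what remains open. All the propositions and theorems are proved in the Appendix.

\section{Stable coordinates for non-negative functions}\label{coord}

Fix $d\geq1$. Let $T=[0,1]^d$ and $S=T\times[0,\infty)$, both with the Euclidean distance. From now on $\E$ is the set of USC functions $f:T\to[0,\infty)$. We write
$$
H_f=\{(x,y)\in S:y\leq f(x)\},\qquad \Haus(f,g)=d_H(H_f,H_g),\qquad M(f)=\max_T f,
$$
where $d_H$ is the Hausdorff distance. The set $\E_1=\{f\in\E:M(f)\leq1\}$ is the closed unit ball around the null function. As usual, $\ell_\infty$ and $c_0$ are the spaces of bounded and of null sequences with the supremum norm, and $s_+=\max\{s,0\}$.

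We shall use some elementary facts. A set $K\subset S$ equals $H_f$ for some $f\in\E$ if and only if it is compact, contains $T\times\{0\}$, and contains the vertical segment of $S$ below each of its points. For $(x,y)\in S$,
\begin{equation}\label{distf}
\dist\big((x,y),H_f\big)^2=\min_{x'\in T}\Big\{\|x-x'\|^2+\big(y-f(x')\big)_+^2\Big\}.
\end{equation}
This distance is non-decreasing in $y$, vanishes at $y=0$ and is at least $y-M(f)$. By the triangle inequality it is $1$-Lipschitz in $f$. Finally, by considering the vertical segments under the points of maximum we get
\begin{equation}\label{maxf}
|M(f)-M(g)|\leq\Haus(f,g)\leq|M(f)-M(g)|+\sqrt d.
\end{equation}

Let $\gamma\geq1$ and $B\subset\E$. A \textit{$\gamma$-embedding} of $B$ is a map $\Phi=(\Phi_k)_{k\geq1}:B\to\ell_\infty$ such that
$$
\gamma^{-1}\Haus(f,g)\leq\|\Phi(f)-\Phi(g)\|_\infty\leq\Haus(f,g),\qquad f,g\in B.
$$
We call $\gamma$ the distortion. The way back from sequences to functions is provided by the following extension property.

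\begin{prop}\label{ext}
Let $D$ be a non-empty subset of a metric space $Z$, and let $F:D\to\E$ be $L$-Lipschitz, $L>0$.
\begin{itemize}
\item[1)] $F$ has an $8L$-Lipschitz extension $G:Z\to\E$.
\item[2)] If $m:Z\to[0,\infty)$ is $L$-Lipschitz and $m=M\circ F$ on $D$, then $F$ has a $9L$-Lipschitz extension $\tilde G:Z\to\E$ with $M\circ\tilde G=m$.
\end{itemize}
\end{prop}

\subsection{Computing the coordinates}

Fix $\eta\in(0,1)$ and put
$$
\kappa=(1+\eta)^2,\qquad r_0=\sqrt d\,(1+\eta)/\eta,\qquad \mathcal R=\{r_0(1+\eta)^{-s}:s=0,1,\dots\}.
$$
For each scale $r\in\mathcal R$, choose a grid $X_r\subset T$ such that every point of $T$ is within $\eta r/2$ of $X_r$ and $\#X_r\leq C(d,\eta)r^{-d}$. Summing a geometric series,
\begin{equation}\label{columns}
\#\{(r,x):r\in\mathcal R,\ r\geq1/W,\ x\in X_r\}\leq C'(d,\eta)\,W^d,\qquad W>0.
\end{equation}
The \textit{profile} of $f$ at scale $r$ over $x\in X_r$ is the sequence
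$$
w_f^{r,x}(i)=\min\Big\{3,\ \Big(r^{-1}\dist\big((x,i\eta r),H_f\big)-\eta\Big)_+\Big\},\qquad i=0,1,2,\dots
$$
It belongs to the class $\mathcal W$ of non-decreasing sequences $w$ with $w(0)=0$ which are eventually equal to $3$. Our first family of coordinates simply lists the profiles:
\begin{equation}\label{first}
\pi_{r,x,i}(f)=r\big(3-w^{r,x}_f(i)\big),\qquad i\geq1.
\end{equation}

The second family uses monotonicity to compress each profile into logarithmically many numbers. Fix an integer base $b\geq2$. For $t\in\{0,2\}$ let $\tau_t(s)=\min\{1,(t+1-s)_+\}$. For $j\geq0$ and $w\in\mathcal W$ define
\begin{equation}\label{phi}
\varphi_{j,t}(w)=\inf_{q}\ \max\Big\{w(q)-1,\ \frac1{b-1}\sum_{l=1}^{b-1}\tau_t\big(w(q+lb^j)\big)\Big\},
\end{equation}
where $q$ runs over the non-negative multiples of $b^{j+1}$. Set
\begin{equation}\label{second}
\chi_{r,x,j,t}(f)=r\,\varphi_{j,t}\big(w_f^{r,x}\big).
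\end{equation}

\begin{prop}\label{sep}
The functionals \eqref{first} and \eqref{second} have the following properties.
\begin{itemize}
\item[1)] They are $1$-Lipschitz on $\E$ and take values in $[0,3r]$. With $C_0=4r_0/\eta$, we have $\pi_{r,x,i}(f)=0$ if $ri\geq C_0(1+M(f))$, and $\chi_{r,x,j,t}(f)=0$ if $rb^j\geq C_0(1+M(f))$.
\item[2)] Let $\rho=\Haus(f,g)>0$. Either $|M(f)-M(g)|\geq\rho/\kappa$, or there are a scale $r>\rho/(3\kappa)$, a point $x\in X_r$ and indices $i,j,t$ such that
$$
|\pi_{r,x,i}(f)-\pi_{r,x,i}(g)|=3r,\qquad|\chi_{r,x,j,t}(f)-\chi_{r,x,j,t}(g)|\geq\frac r{b-1}.
$$
\end{itemize}
\end{prop}

\subsection{Related work}

The topology of these spaces is well understood. A theorem of \citet{su} on spaces of semicontinuous functions gives, after a change of the vertical scale, that $\E_1$ is homeomorphic to the Hilbert cube. Compactness criteria over general metric domains are available in the language of fuzzy sets \citep{huang}. On the quantitative side, entropy estimates for the Hausdorff distance between graphs can be found in \citet{sendov} and \citet{panov}, and \citet{royset} bounds covering numbers of USC functions under the Attouch--Wets distance. These results do not provide Lipschitz coordinates.

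Every separable metric space has a bi-Lipschitz embedding into $c_0$ \citep{aharoni}, and any distortion $\gamma>1$ is possible if closed balls are compact \citep{kl}. So the mere existence of an embedding of $\E$ is known. Distances to grid points are a standard way of embedding Hausdorff metrics; see \citet{fi}, and also \citet{bs} for sets of bounded cardinality. The family \eqref{first} is of this classical kind. To our knowledge the compression \eqref{phi}, the optimal rates and their change at $\gamma=3$ are new. Two older ideas enter the proofs. Labelling an interval of integers by the highest digit that changes in it is akin to the coin tossing of \citet{cv}. Bipartite configurations with distances $1$ and $3$ are a familiar obstruction to distortion below $3$ for finite metric spaces; see \citet{mat}.

An embedding followed by a Lipschitz retraction is the scheme used by Almgren for unordered tuples of points \citep[Theorem 2.1]{ds}. Analogues of Proposition \ref{ext}(1) are known for \textit{convex} sets, with constant $8$ \citep{py} and with the sharp constant $2e$ \citep{kovb}. They are also known for sets with at most $n$ points, with a constant of order $n$ \citep{kova}. Hypographs belong to neither class. Our proof uses a variant of McShane's extension formula.

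Finally, Lipschitz encoders and decoders were studied by \citet{cdpw} under the name of stable manifold widths. They bound these widths by entropy numbers in Hilbert spaces, and with a polynomial loss in other Banach spaces. Theorem \ref{width} below gives the exact order of the corresponding quantity for $\E_1$, including its dependence on the stability constant.

\subsection{Metric structure of $(\E,\Haus)$}

For $k\geq1$ put
$$
a_k(\gamma)=\begin{cases}k^{-1/(d+1)}&\text{if }1<\gamma<3,\\[1mm] \big(\log(k+1)/k\big)^{1/d}&\text{if }\gamma>3.\end{cases}
$$

\begin{thm}\label{main}
Let $d\geq1$, $\gamma>1$ and $\gamma\neq3$.

(a) There exist a $\gamma$-embedding $\Phi:\E\to c_0$, a $9\gamma$-Lipschitz map $\Psi:\ell_\infty\to\E$ and a constant $C=C(d,\gamma)$ such that, for all $f\in\E$ and $k\geq1$,
$$
\Psi(\Phi(f))=f,\qquad 0\leq\Phi_k(f)\leq C\big(1+M(f)\big)\,a_k(\gamma).
$$

(b) These maps can be chosen so that $\Phi_1(f)=M(f)$ for all $f\in\E$ and $M(\Psi(z))=(z_1)_+$ for all $z\in\ell_\infty$.

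(c) The rate is optimal on every ball $B\subset\E$ of positive radius. Namely, there is $c=c(d,\gamma,B)>0$ such that every $\gamma$-embedding $\Phi$ of $B$ satisfies
$$
\sup_{l\geq k}\ \sup_{f,g\in B}|\Phi_l(f)-\Phi_l(g)|\geq c\,a_k(\gamma)\qquad\text{for all }k\geq1.
$$
\end{thm}

Some comments on this result are in order.

\begin{itemize}
\item[(i)] It contains the theorem of \citet{ccf}, which is not used in the proof. Indeed, $\Phi(\E)$ is the set of fixed points of the continuous map $\Phi\circ\Psi$, so it is closed in $c_0$. Hence $\E$ is complete and separable. A closed bounded subset of $\E$ is mapped onto a closed subset of a box whose sides tend to zero, so it is compact. The maximum is continuous because it is a coordinate.

\item[(ii)] It gives a metric counterpart of the Hilbert cube theorem. The ball $\E_1$ is bi-Lipschitz equivalent to a Lipschitz retract of the box $[0,1]\times\prod_{k\geq2}[0,2Ca_k(\gamma)]$. By (c), a box with non-increasing sides $s_k$ can receive a $\gamma$-embedding of $\E_1$ only if $s_k\geq c\,a_k(\gamma)$ for every $k$. For curves, the optimal sides thus have order $1/\sqrt k$ below distortion $3$ and $\log k/k$ above it.

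\item[(iii)] That $M$ is $1$-Lipschitz is the elementary inequality \eqref{maxf}. The point of (b) is that the maximum can be controlled separately. However the other coordinates are truncated or perturbed, the reconstructed function has exactly the original maximum.
\end{itemize}

\begin{remark}
The lower bound does not depend on allowing discontinuous functions. For $f\in\E_1$, the continuous functions $f_n(x)=\max_{x'}\{f(x')-n\|x-x'\|\}$ lie in $\E_1$ and decrease to $f$, so $\Haus(f_n,f)\to0$. A $\gamma$-embedding of the continuous functions of $\E_1$ therefore extends to $\E_1$, and the oscillations of its coordinates do not change.
\end{remark}

\begin{remark}
There is no isometric embedding of $\E$ into $c_0$. Take a circle of radius $1/8$ in a vertical plane, centred at the centre of $T\times[0,1]$. The functions $y\,\mathbb I_{\{x\}}$, with $(x,y)$ on the circle, form an isometric copy of it. For each diameter, some coordinate would have to differ by $1/4$ at its two ends. But for distinct diameters $pp'$ and $qq'$, any $1$-Lipschitz $\phi$ satisfies
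$$
\phi(p)-\phi(p')+\phi(q)-\phi(q')\leq\|p-q'\|+\|q-p'\|<1/2.
$$
So uncountably many coordinates would be needed.
\end{remark}

\section{Applications to dimension reduction and averaging}\label{appl}

\noindent\textit{The number of stable parameters}

\smallskip
Let $n(\eps,\gamma)$ be the least $n$ for which there exist a norm on $\R^n$, a $1$-Lipschitz encoder $P:\E_1\to\R^n$ and a $\gamma$-Lipschitz decoder $R:\R^n\to\E$ with
$$
\Haus\big(R(P(f)),f\big)\leq\eps\qquad\text{for all }f\in\E_1.
$$

\begin{thm}\label{width}
There are $c,C>0$, depending only on $d$, such that for all $0<\eps\leq1/16$ and $\gamma\geq32$,
$$
c\,\eps^{-d}\Big(1+\frac{\log(1/\eps)}{\log\gamma}\Big)\leq n(\eps,\gamma)\leq C\,\eps^{-d}\Big(1+\frac{\log(1/\eps)}{\log\gamma}\Big).
$$
The upper bound is achieved with the supremum norm.
\end{thm}

Thus no choice of norm removes the logarithm when $\gamma$ is fixed. A description with $O(\eps^{-d})$ parameters exists precisely when the stability constant grows at least like some positive power of $1/\eps$.

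\bigskip
\noindent\textit{A stable mean}

\smallskip
Pointwise averaging flattens peaks that are slightly misaligned. One may average the coordinates instead, in the spirit of the distance average of random sets of \citet{bm}. Let $\Phi,\Psi$ be as in Theorem \ref{main}(a),(b). For a Borel probability $\mu$ on $\E$ with $\int M\,d\mu<\infty$, define
$$
\beta(\mu)=\Psi\Big(\Big(\int\Phi_k\,d\mu\Big)_{k\geq1}\Big).
$$
Let $W_1(\mu,\nu)$ be the infimum of $\mathbb E\,\Haus(X,Y)$ over all random pairs $(X,Y)$ with marginal laws $\mu$ and $\nu$.

\begin{prop}\label{mean}
The map $\beta$ sends the point mass at $f$ to $f$, and
$$
M(\beta(\mu))=\int M\,d\mu,\qquad\Haus\big(\beta(\mu),\beta(\nu)\big)\leq9\gamma\,W_1(\mu,\nu).
$$
If $\mu_n$ is the empirical measure of $n$ independent observations from $\mu$, then
$$
\mathbb E\,\Haus\big(\beta(\mu_n),\beta(\mu)\big)^2\leq\frac{C(d,\gamma)}n\int(1+M)^2\,d\mu.
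$$
\end{prop}

No smoothness of the trajectories is required.

\section{Concluding remarks}\label{concl}

The optimal decay has been found for every distortion $\gamma>1$ except $\gamma=3$. At that value Theorem \ref{main} only places it between $(\log k/k)^{1/d}$ and $k^{-1/(d+1)}$, and we do not know the answer. The threshold is a statement about the supremum norm, whereas the lower bound in Theorem \ref{width} covers all norms. The numerical constants $8$, $9$ and $32$ are not claimed to be optimal. The performance of these coordinates on real spectra has not been examined.

\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{ext}}

\smallskip
Multiplying the metric $\varrho$ of $Z$ by $L$, we may assume $L=1$.

1) For $a\in D$, $z\in Z$ and $p\in S$ put $e_a(p)=\dist(p,H_{F(a)})$, $\delta(z)=\inf_{a\in D}\varrho(z,a)$ and
$$
\theta_z(p)=\inf_{a\in D}\big\{e_a(p)+2\varrho(z,a)\big\}-6\delta(z),\qquad K_z=\{p\in S:\theta_z(p)\leq0\}.
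$$
Since $|e_a(p)-e_{a'}(p)|\leq\varrho(a,a')$, for every $a\in D$ we have
\begin{equation}\label{sandwich}
e_a(p)-\varrho(z,a)\leq\theta_z(p)+6\delta(z)\leq e_a(p)+2\varrho(z,a).
\end{equation}
The function $\theta_z(p)$ is $1$-Lipschitz in $p$ and $8$-Lipschitz in $z$. It is non-decreasing in the height of $p$, and equals $-4\delta(z)$ on $T\times\{0\}$. By \eqref{sandwich}, $K_z$ is bounded. Hence $K_z=H_{G(z)}$ for some $G(z)\in\E$. For $z\in D$, taking $a=z$ in \eqref{sandwich} gives $\theta_z=e_z$, so $G(z)=F(z)$.

We claim that
\begin{equation}\label{errorbound}
\dist(p,K_z)\leq\theta_z(p)_+,\qquad p\in S.
\end{equation}
Suppose $\theta:=\theta_z(p)>0$, write $\delta=\delta(z)$, and let $\xi>0$. Choose $a\in D$ with
$$
e_a(p)+2\varrho(z,a)\leq6\delta+\theta+\xi.
$$
We may assume that $\varrho(z,a)\leq3\delta+\xi$. Otherwise, take $a'\in D$ with $3\varrho(z,a')\leq3\delta+\xi$. Then
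$$
e_{a'}(p)+2\varrho(z,a')\leq e_a(p)+\varrho(z,a)+3\varrho(z,a')\leq e_a(p)+2\varrho(z,a),
$$
so $a'$ can replace $a$.

Move $p$ a distance $\min\{\theta,e_a(p)\}$ along the segment to a nearest point of $H_{F(a)}$. The resulting point $p_\xi$ lies in the convex set $S$. If $e_a(p)\geq\theta$, then $e_a(p_\xi)\leq e_a(p)-\theta$, and so $\theta_z(p_\xi)\leq\xi$. If not, then $e_a(p_\xi)=0$, and so $\theta_z(p_\xi)\leq2\varrho(z,a)-6\delta\leq2\xi$. A limit point of $p_\xi$ as $\xi\to0$ therefore belongs to $K_z$ and is within $\theta$ of $p$. This proves \eqref{errorbound}.

If $p\in K_{z'}$, then $\theta_z(p)\leq8\varrho(z,z')$. By \eqref{errorbound} and symmetry, $G$ is $8$-Lipschitz.

2) We first check that $M(G(z))\geq m(z)$. If $\delta(z)=0$, equality holds by continuity. If $\delta(z)>0$, choose $a\in D$ with $\varrho(z,a)\leq2\delta(z)$, and let $x$ maximize $F(a)$. The point $p=(x,m(z))$ satisfies $e_a(p)\leq|m(z)-m(a)|\leq\varrho(z,a)$. Thus $\theta_z(p)\leq3\varrho(z,a)-6\delta(z)\leq0$, as required.

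Consequently $\tilde G(z)=\min\{G(z),m(z)\}$ has maximum $m(z)$, and $\tilde G$ extends $F$. Let $(x,y)\in H_{\tilde G(z')}$. The point $p=(x,\min\{y,m(z)\})$ is within $\varrho(z,z')$ of $(x,y)$ and belongs to $H_{G(z')}$. Its height is at most $m(z)$, so \eqref{distf} gives
$$
\dist(p,H_{\tilde G(z)})=\dist(p,H_{G(z)})\leq8\varrho(z,z').
$$
By symmetry, $\tilde G$ is $9$-Lipschitz. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{sep}}

\smallskip
The essential step is a lemma on monotone sequences.

\begin{lema}\label{compress}
Each $\varphi_{j,t}$ maps $\mathcal W$ into $[0,1]$, is $1$-Lipschitz for the supremum norm, and vanishes at $w$ if $w(b^j)=3$. If $u,v\in\mathcal W$ satisfy $u(h)=3$ and $v(h)=0$ for some $h$, then there are $j\geq0$ and $t\in\{0,2\}$ such that
$$
\varphi_{j,t}(v)-\varphi_{j,t}(u)\geq\frac1{b-1}.
$$
\end{lema}

\begin{proof}
For given $j$ and $t$, denote by $\Gamma_q(w)\in[0,1]$ the average appearing in \eqref{phi}. Since $w(0)=0$, we have $0\leq\varphi_{j,t}(w)\leq\Gamma_0(w)$, and $\Gamma_0(w)=0$ if $w(b^j)=3$. Averages, maxima and infima preserve the $1$-Lipschitz property. This proves the first assertion.

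For the second, note that $u=3$ on $[h,\infty)$ and $v=0$ on $[0,h]$. In particular $u\geq v$ everywhere. The set
$$
I=\{i:u(i)\geq1,\ v(i)\leq2\}
$$
is a finite interval of integers which contains $h$ and does not contain $0$. Let $j$ be the largest integer such that $I$ contains a multiple $i^*$ of $b^j$. Then $I$ lies strictly between two consecutive multiples $q$ and $q^+=q+b^{j+1}$ of $b^{j+1}$, and $i^*=q+lb^j$ with $1\leq l\leq b-1$. As $q<h<q^+$, we have $v(q)=0$ and $u(q^+)=3$. Since neither $q$ nor $q^+$ is in $I$, it follows that
\begin{equation}\label{ends}
u(q)<1,\qquad v(q^+)>2.
\end{equation}

If $i^*\leq h$, then $u(i^*)\geq1$ and $v(i^*)=0$; take $t=0$. If $i^*>h$, then $u(i^*)=3$ and $v(i^*)\leq2$; take $t=2$. In both cases $\tau_t(u(i^*))=0$ and $\tau_t(v(i^*))=1$. Since $\tau_t$ is non-increasing and $u\geq v$,
$$
\Gamma_q(v)\geq\Gamma_q(u)+\frac1{b-1}.
$$
By \eqref{ends}, $\varphi_{j,t}(u)\leq\Gamma_q(u)$. It remains to see that $\varphi_{j,t}(v)\geq\Gamma_q(v)$. Let $q'$ be a non-negative multiple of $b^{j+1}$. If $q'\leq q$, then $\Gamma_{q'}(v)\geq\Gamma_q(v)$ because $v$ is non-decreasing. If $q'\geq q^+$, then $v(q')-1>1\geq\Gamma_q(v)$ by \eqref{ends}.
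\end{proof}

We turn to the proposition.

1) We have $r\|w_f^{r,x}-w_g^{r,x}\|_\infty\leq\Haus(f,g)$. If $ri\geq C_0(1+M(f))$, then $i\eta r\geq M(f)+4r$, and hence $w_f^{r,x}(i)=3$. The assertions follow from these two facts and Lemma \ref{compress}.

2) If $\rho\geq r_0$, then \eqref{maxf} gives $|M(f)-M(g)|\geq\rho-\sqrt d\geq\rho/(1+\eta)\geq\rho/\kappa$. If $\rho<r_0$, let $r$ be the largest scale with $(3+2\eta)r\leq\rho$. Then $r\neq r_0$, so
$$
\rho<(3+2\eta)(1+\eta)r\leq3\kappa r.
$$
Interchanging $f$ and $g$ if necessary, there is $p\in H_f$ with $\dist(p,H_g)=\rho$. Some node $p'=(x,i\eta r)$, with $x\in X_r$, is within $\eta r$ of $p$. Then $\dist(p',H_f)\leq\eta r$ and $\dist(p',H_g)\geq(3+\eta)r$. Thus $w_f^{r,x}(i)=0$ and $w_g^{r,x}(i)=3$, and in particular $i\geq1$. This gives the statement about $\pi_{r,x,i}$. Lemma \ref{compress} gives the one about $\chi_{r,x,j,t}$. \qed

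\bigskip
\noindent\textbf{Proof of Theorem \ref{main}}

\smallskip
(a) and (b). Here $C$ denotes constants depending only on $d$ and $\gamma$.

If $1<\gamma<3$, choose $\eta$ with $\kappa\leq\gamma$, use the family \eqref{first}, and give $\pi_{r,x,i}$ the weight $\max\{1/r,i\}$. If $\gamma>3$, choose $\eta$ with $3\kappa\leq\gamma$, use the family \eqref{second} with $b=2$, and give $\chi_{r,x,j,t}$ the weight $\max\{1/r,2^j\}$. By \eqref{columns}, for $W\geq1$ the number of functionals of weight at most $W$ is bounded by $CW^{d+1}$ in the first case, and by $CW^d\log(2W)$ in the second.

Put $\Phi_1=M$, and list the chosen family as $\Phi_2,\Phi_3,\dots$, with non-decreasing weights $\omega_2,\omega_3,\dots$. In the first case $k\leq C\omega_k^{d+1}$. In the second $k\leq C\omega_k^d\log(2\omega_k)$, which implies $k\leq C\omega_k^d\log(k+1)$, as one sees by treating $\omega_k\geq k$ and $\omega_k<k$ separately. In both cases
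$$
1/\omega_k\leq Ca_k(\gamma).
$$
If $\Phi_k$ has scale $r$ and $\Phi_k(f)\neq0$, Proposition \ref{sep}(1) gives $r\omega_k\leq C_0(1+M(f))$. Therefore
$$
0\leq\Phi_k(f)\leq3r\leq C\big(1+M(f)\big)a_k(\gamma).
$$
The required bound is trivial for $k=1$. So $\Phi$ takes values in $c_0$, and it is a $\gamma$-embedding by Proposition \ref{sep}. To obtain $\Psi$, apply Proposition \ref{ext}(2) with $Z=\ell_\infty$, $D=\Phi(\E)$, $F=\Phi^{-1}$, $L=\gamma$ and $m(z)=(z_1)_+$.

\medskip
For part (c) we need two auxiliary results. The first reduces the problem to $\E_1$, and the second supplies test functions.

\begin{lema}\label{copy}
For every ball $B\subset\E$ of positive radius there are $s>0$ and $J:\E_1\to B$ such that $\Haus(Jg,Jg')=s\,\Haus(g,g')$ for all $g,g'\in\E_1$.
\end{lema}

\begin{proof}
Let $f$ be the centre of $B$, and let $x^*$ maximize $f$. For $s\in(0,1)$ put $x_0=(1-s)x^*$. The cube $Q=x_0+sT$ lies in $T$ and contains $x^*$. Let $K_g=(x_0,M(f))+sH_g$, and define $Jg\in\E$ by
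$$
H_{Jg}=H_f\cup\big(Q\times[0,M(f)]\big)\cup K_g.
$$
Every point added to $H_f$ is within $s(\sqrt d+1)$ of $\{x^*\}\times[0,M(f)]\subset H_f$. So $J(\E_1)\subset B$ for small $s$.

Only $K_g$ depends on $g$, whence $\Haus(Jg,Jg')\leq d_H(K_g,K_{g'})=s\,\Haus(g,g')$. The nearest-point projection onto the convex set $Q\times[M(f),\infty)$ is $1$-Lipschitz and maps $H_{Jg}$ onto $K_g$. This gives the opposite inequality.
\end{proof}

\begin{lema}\label{test}
Let $N\geq2$ be an integer and $\zeta=1/(6N)$.
\begin{itemize}
\item[1)] There is a continuous map $h\mapsto f_h$ from $[0,1]^{N^d}$ to $\E_1$ such that $\Haus(f_h,f_{h'})=3\zeta$ whenever $\|h-h'\|_\infty\geq1/N$. In particular, $\E_1$ contains $N^{N^d}$ functions at mutual distance $3\zeta$.
\item[2)] There are $U_\lambda,V_\lambda\in\E_1$, indexed by a linearly ordered set with $N^{d+1}$ elements, such that $\Haus(U_\lambda,V_{\lambda'})\leq3\zeta$ for all $\lambda,\lambda'$, and
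$$
\Haus(U_\lambda,V_\lambda)=3\zeta,\qquad\Haus(U_\lambda,V_{\lambda'})\leq\zeta\quad\text{if }\lambda<\lambda'.
$$
\end{itemize}
\end{lema}

\begin{proof}
Let $A=\{0,1/N,\dots,(N-1)/N\}^d$. For $\alpha\in A$ consider the four sites $\alpha^{(i)}=\alpha+(i\zeta,0,\dots,0)$, $i=0,1,2,3$. The site $\alpha^{(3)}$ is at distance at least $3\zeta$ from every other site except $\alpha^{(1)}$ and $\alpha^{(2)}$. The functions below vanish wherever no value is specified. Their hypographs thus consist of $T\times\{0\}$ and finitely many vertical spikes.

1) For $h\in[0,1]^A$, set $f_h(\alpha^{(0)})=1$ and $f_h(\alpha^{(3)})=h_\alpha$ for all $\alpha\in A$. Clearly $\Haus(f_h,f_{h'})\leq\min\{3\zeta,\|h-h'\|_\infty\}$. If $h_\alpha\geq h'_\alpha+1/N$, the point $(\alpha^{(3)},h_\alpha)$ is at distance at least $6\zeta$ from $T\times\{0\}$ and from the spike of $f_{h'}$ at $\alpha^{(3)}$. It is at distance at least $3\zeta$ from the other spikes. Hence $\Haus(f_h,f_{h'})=3\zeta$. For the last assertion, take $h\in\{1/N,\dots,1\}^A$.

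2) Order the pairs $\lambda=(\alpha,y)\in A\times\{1/N,\dots,1\}$ lexicographically, using any order on $A$ and the usual order for $y$. The values of $U_\lambda$ and $V_\lambda$ at the four sites of $\bar\alpha\in A$ are as follows:
$$
\begin{array}{l|cccc}
&\bar\alpha^{(0)}&\bar\alpha^{(1)}&\bar\alpha^{(2)}&\bar\alpha^{(3)}\\\hline
U_\lambda,\ \bar\alpha\neq\alpha&0&1&0&0\\
U_\lambda,\ \bar\alpha=\alpha&0&1&0&y\\
V_\lambda,\ \bar\alpha\neq\alpha&1&0&1&0\\
V_\lambda,\ \bar\alpha=\alpha&1&0&y-1/N&0
\end{array}
$$
For all $\lambda,\lambda'$, every spike of $V_{\lambda'}$ lies within $\zeta$ of a spike of $U_\lambda$ of height $1$. The spikes of $U_\lambda$ at the sites $\bar\alpha^{(1)}$ lie within $\zeta$ of $H_{V_{\lambda'}}$, and the one at $\alpha^{(3)}$ lies within $3\zeta$. If $\lambda<\lambda'$, then $V_{\lambda'}(\alpha^{(2)})\geq y$, so this last spike also lies within $\zeta$.

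Finally, $(\alpha^{(3)},y)$ is at distance at least $6\zeta$ from $T\times\{0\}$ and from the spike of $V_\lambda$ at $\alpha^{(2)}$, and at least $3\zeta$ from the other spikes of $V_\lambda$. So $\Haus(U_\lambda,V_\lambda)=3\zeta$.
\end{proof}

(c) Replacing $\Phi$ by $s^{-1}\Phi\circ J$, with $s$ and $J$ from Lemma \ref{copy}, we may assume $B=\E_1$. Denote by $o_k$ the double supremum in the statement. Suppose that, for some integer $N\geq2$,
\begin{equation}\label{small}
o_k<\frac1{2\gamma N}=\frac{3\zeta}\gamma.
\end{equation}
Then any two functions of $\E_1$ at distance $3\zeta$ differ by at least $3\zeta/\gamma$ in one of the coordinates $\Phi_1,\dots,\Phi_{k-1}$.

\smallskip
\textit{The case $\gamma>3$.} On the $N^{N^d}$ functions of Lemma \ref{test}(1), each coordinate ranges in an interval of length $3\zeta$. Divide this interval into $\lfloor\gamma\rfloor+1$ equal parts, each shorter than $3\zeta/\gamma$. No two of the functions fall in the same part for all of the first $k-1$ coordinates. Hence
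\begin{equation}\label{count1}
N^d\log N\leq(k-1)\log(1+\gamma).
\end{equation}
Take $N=\lceil K/a_k(\gamma)\rceil$, with $K\geq2$. Since $\log(k+1)\leq\sqrt k$, we have $N^{2d}\geq4k\geq k+1$. Thus $N^d\log N\geq K^dk/(2d)$, which contradicts \eqref{count1} if $K=K(d,\gamma)$ is large enough.

\smallskip
\textit{The case $1<\gamma<3$.} Consider the pairs of Lemma \ref{test}(2). Suppose that a $1$-Lipschitz function $\phi$ satisfies $\phi(U_\lambda)-\phi(V_\lambda)\geq3\zeta/\gamma$ for $n$ indices $\lambda_1<\dots<\lambda_n$. Adding these inequalities and regrouping the terms cyclically,
\begin{align*}
\frac{3n\zeta}\gamma&\leq\sum_{i=1}^{n-1}\big[\phi(U_{\lambda_i})-\phi(V_{\lambda_{i+1}})\big]+\big[\phi(U_{\lambda_n})-\phi(V_{\lambda_1})\big]\\
&\leq(n-1)\zeta+3\zeta.
\end{align*}
Therefore $n\leq2\gamma/(3-\gamma)$. Each of the $N^{d+1}$ pairs is separated in this way by one of $\pm\Phi_1,\dots,\pm\Phi_{k-1}$, so
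$$
N^{d+1}\leq\frac{4\gamma}{3-\gamma}\,(k-1).
$$
Again this is false for $N=\lceil K/a_k(\gamma)\rceil$ if $K=K(d,\gamma)\geq2$ is large enough.

\smallskip
In both cases \eqref{small} fails for an integer $N\leq(K+1)/a_k(\gamma)$, where we use $a_k(\gamma)\leq1$. Thus $o_k\geq a_k(\gamma)/(2\gamma(K+1))$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{width}}

\smallskip
\textit{Upper bound.} Here $C$ denotes constants depending only on $d$. Take $\eta=1/7$, so that $3\kappa<4$, and put
$$
b=\lfloor\gamma/32\rfloor+1\geq2,\qquad L=4(b-1),\qquad\sigma=\eps/9.
$$
Then $8L\leq\gamma<32b\leq b^6$. Let the coordinates of $P$ be $M$ and those $\chi_{r,x,j,t}$, with $r>\sigma/4$, which do not vanish identically on $\E_1$. By Proposition \ref{sep}(1), these satisfy $b^j\leq C/\eps$. By \eqref{columns}, the number $n$ of coordinates therefore satisfies
$$
n\leq C\eps^{-d}\Big(1+\frac{\log(1/\eps)}{\log b}\Big)\leq6C\eps^{-d}\Big(1+\frac{\log(1/\eps)}{\log\gamma}\Big).
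$$
The map $P$ is $1$-Lipschitz for the supremum norm. Proposition \ref{sep}(2), applied when $\Haus(f,g)>\sigma$, shows that
\begin{equation}\label{additive}
\Haus(f,g)\leq\max\big\{\sigma,\ L\|P(f)-P(g)\|_\infty\big\},\qquad f,g\in\E_1.
\end{equation}

Let $D$ be a maximal subset of $P(\E_1)$ whose points are at mutual distance at least $\sigma/L$. For $z\in D$ choose $F(z)\in\E_1$ with $P(F(z))=z$. By \eqref{additive}, $F$ is $L$-Lipschitz. By Proposition \ref{ext}(1) it has an $8L$-Lipschitz extension $R:\R^n\to\E$. Given $f\in\E_1$, pick $z\in D$ with $\|P(f)-z\|_\infty<\sigma/L$. Using \eqref{additive} once more,
$$
\Haus\big(R(P(f)),f\big)\leq\Haus\big(R(P(f)),R(z)\big)+\Haus\big(F(z),f\big)\leq8\sigma+\sigma=\eps.
$$

\textit{Lower bound.} Let $P$, $R$ and a norm on $\R^n$ be admissible. Put $N=\lfloor1/(8\eps)\rfloor\geq2$ and $\rho=1/(2N)\geq4\eps$. If $f,g\in\E_1$ and $\Haus(f,g)=\rho$, then
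\begin{equation}\label{twosided}
\frac\rho{2\gamma}\leq\frac{\rho-2\eps}\gamma\leq\|P(f)-P(g)\|\leq\rho.
\end{equation}
Apply this to the $N^{N^d}$ functions of Lemma \ref{test}(1). The open balls of radius $\rho/(4\gamma)$ around their images are disjoint, and they lie in a ball of radius $\rho+\rho/(4\gamma)$. Comparing volumes,
$$
n\geq\frac{N^d\log N}{\log(1+4\gamma)}.
$$

Next we use the topological argument of \citet{dhm}. If $h$ lies on the boundary of $[0,1]^{N^d}$ and $h'$ is its reflection in the centre of the cube, then $\|h-h'\|_\infty=1$. By Lemma \ref{test}(1) and \eqref{twosided}, $P(f_h)\neq P(f_{h'})$. The Borsuk--Ulam theorem says that a continuous map from a sphere of dimension $N^d-1$ to $\R^n$, with $n<N^d$, identifies two antipodal points. Hence $n\geq N^d$.

Finally, $N\geq1/(16\eps)$, $\log(1/\eps)\leq\log(16N)\leq5\log N$ and $\log(1+4\gamma)\leq2\log\gamma$. Averaging the two lower bounds for $n$ completes the proof. \qed

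\bigskip
\noindent\textbf{Proof of Proposition \ref{mean}}

\smallskip
The statements on point masses and on $M(\beta(\mu))$ follow from Theorem \ref{main}(a),(b). If $(X,Y)$ has marginal laws $\mu$ and $\nu$, then $|\mathbb E\Phi_k(X)-\mathbb E\Phi_k(Y)|\leq\mathbb E\,\Haus(X,Y)$ for every $k$. Since $\Psi$ is $9\gamma$-Lipschitz, the bound by $W_1$ follows.

For the last statement, assume $\int M^2d\mu<\infty$ and let $p=d+2$. The sequence $(a_k(\gamma))$ belongs to $\ell_p$, so $\|\Phi(f)\|_p\leq C(1+M(f))$. The space $\ell_p$ has type $2$. Hence independent, centred, square integrable random vectors $\xi_i$ in $\ell_p$ satisfy
$$
\mathbb E\Big\|\sum_i\xi_i\Big\|_p^2\leq C_p\sum_i\mathbb E\|\xi_i\|_p^2;
$$
see \citet[Chapter 9]{lt}. Apply this to $\xi_i=\Phi(X_i)-\mathbb E\Phi(X_i)$, where $X_1,\dots,X_n$ is the sample, and use
$$
\Haus\big(\beta(\mu_n),\beta(\mu)\big)\leq\frac{9\gamma}n\Big\|\sum_{i=1}^n\xi_i\Big\|_\infty\leq\frac{9\gamma}n\Big\|\sum_{i=1}^n\xi_i\Big\|_p.
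$$
This gives the stated bound. \qed

\end{document}
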